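\documentclass[twoside,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\SRKESH}{\textsf{SRK-ESH}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\title{Bounded-Depth Circuits Need Near-Exhaustive Size\\ for Random $K$-SAT of Large Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\begin{abstract}
\footnotesize
Fang, Li, Liu, Luo, Tong and Xu conjectured that self-referential $K$-SAT of logarithmic width admits no fixed saving over the exponent of exhaustive search. We prove unconditional, average-case forms of this conjecture in two restricted models of computation.

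Draw a random $K$-CNF on $N$ variables at the satisfiability threshold, with $K=\lceil c\log_2N\rceil$. Let $d\ge2$ and $\rho=(d-1)/c<1$. For every fixed $\gamma>0$, the output of any depth-$d$ circuit with unbounded fan-in and at most $2^{(1-\rho\ln(e/\rho)-\gamma)N}$ gates is asymptotically independent of the number of solutions. Such a circuit also cannot tell a uniquely satisfiable formula from a random unsatisfiable companion, and it cannot predict any bit of the unique solution. The exponent tends to one as $c/d$ grows, and exhaustive search has depth two. For widths $K=\omega(\log N)$ with $K=o(N)$, we obtain the optimal bound $2^{(1-o(1))N}$ at every depth $o(K/\log N)$.

The second model gives an exact exponent for every $c>1$. It consists of non-communicating trials, each of which has unlimited computing power and retrieves at most $N2^{\tau K}$ clauses by adaptive queries about their content. Finding a solution takes $2^{(1-\tau+o(1))N}$ trials, and this many suffice. The conjecture for unrestricted algorithms remains open.
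\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

Random $K$-SAT at the satisfiability threshold is a standard source of hard instances. Once the width exceeds $\log_2N$, the first moment locates the threshold~\cite{frieze2005}. Fang, Li, Liu, Luo, Tong and Xu~\cite{fang2026} showed that at width $\lceil(1+\varepsilon)\log_2N\rceil$ the number of solutions at the threshold is asymptotically Poisson. They turned a uniquely satisfiable formula into an unsatisfiable companion by changing the signs of one clause. Their self-referential $K$-SAT exhaustive-search hypothesis (\SRKESH) says that no deterministic algorithm separates these two kinds of formulas in time $2^{(1-\delta)N}$.

The hypothesis has gained weight since OpenAI's subexponential algorithm for every fixed width~\cite{openai2026}. Wu and Xu~\cite{wu2026} derive a range of lower bounds from a version restricted to typical supports. For random formulas of width $K$, the algorithms of Vyas and Williams~\cite{vyas2021} and of Lincoln and Yedidia~\cite{lincoln2019} save a fraction of the exponent that vanishes as $K$ grows.

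The unconditional evidence is narrower. The query bounds of~\cite{fang2026} say nothing about a computation that reads the whole input. The proof-complexity bounds of that paper have the form $2^{\Omega(N)}$ with an unspecified constant. Wu and Xu reach exponent one for two particular procedures, ordered backtracking and unit propagation with fair guesses.

Bounded-depth circuits are a natural general model in which to test the hypothesis. They read the whole input, reuse intermediate results, and may be nonuniform. Exhaustive search is itself such a circuit, an OR of $2^N$ ANDs. The usual tools are too weak here. Resampling a clause changes satisfiability at only $O(N)$ positions on average, so the sensitivity bound of Boppana~\cite{boppana1997} yields at most $2^{O(N^{1/(d-1)})}$ at depth $d$. We therefore ask:
\[
 \emph{Can a bounded-depth circuit beat exhaustive search on random $K$-SAT?}
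\]

The closest earlier work concerns subgraph problems. Rossman~\cite{rossman2008} proved an average-case $n^{k/4}$ bound for $k$-clique with fixed $k$. Amano~\cite{amano2010} showed that the exponent approaches that of exhaustive search for hypercliques of large uniformity. Choudhury, Limaye, Sreenivasaiah and Srinivasan~\cite{clss2026} transferred Amano's bound to Orthogonal Vectors. Chukhin~\cite{chukhin2026} recently proved near-exhaustive constant-depth bounds for hypercliques and, in the worst case, for Orthogonal Vectors in polylogarithmic dimension. Hyperclique instances can be encoded as CNF formulas, so we do not claim the qualitative worst-case statement for SAT as new. Average-case bounds for planted $k$-XOR and $k$-SUM appear in~\cite{kxor2026}. Our subject is the random $K$-SAT ensemble itself.

We follow Rossman's plan of planting a solution and locating a gate whose dependence on it has intermediate size. Here planting changes $\Theta(N)$ clauses, and the union bound ranges over nearly $2^N$ gates. We measure dependence by polynomial degree, because a nonzero coefficient can be detected close to the unplanted formula.

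The results are as follows.

\begin{itemize}
\item \textbf{Invariance under Planting:} Let $K=\lceil c\log_2N\rceil$, $d\ge2$ and $\rho=(d-1)/c<1$, and fix $\gamma>0$. With high probability, a depth-$d$ circuit of size at most
\[
 2^{(1-\rho\ln(e/\rho)-\gamma)N}
\]
keeps its output when any subset of the clauses falsified by a random assignment is given fresh signs (Theorem~\ref{thm:invariance}). The theorem also covers larger widths, growing depth, and gates that perform arbitrary local computations.

\item \textbf{Average-Case Hardness:} The output of such a circuit is asymptotically independent of the number of solutions (Theorem~\ref{thm:hardness}). For example, at $K=\lceil100\log_2N\rceil$, depth-three circuits of size $2^{0.9N}$ decide satisfiability no better than a constant answer. The same bound holds for predicting a bit of the unique solution and for detecting a random self-referential flip.

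\item \textbf{Exponent One:} If $K=\omega(\log N)$ and $K=o(N)$, the size needed is $2^{(1-o(1))N}$ at every depth $o(K/\log N)$ (Corollary~\ref{cor:rate}).

\item \textbf{An Exact Rate for Local Retrieval:} Let $K\ge(1+\varepsilon)\log_2N$ for any $\varepsilon>0$, with $K=o(N)$. Non-communicating trials that each retrieve $N2^{\tau K}$ clauses can save the fraction $\tau$ of the exponent, and no more (Theorem~\ref{thm:retrieval}).
\end{itemize}

\section{Preliminaries}

\subsection{Random \texorpdfstring{$K$}{K}-SAT Ensemble}

We write $\log$ for the binary logarithm and $H_2$ for binary entropy. Fix $\varepsilon,\lambda>0$. Throughout,
\begin{equation}\label{eq:parameters}
 (1+\varepsilon)\log N\le K=o(N),\qquad p=2^{-K},\qquad
 M=\left\lfloor\frac{N\ln2-\ln\lambda}{-\ln(1-p)}\right\rfloor .
\end{equation}
A formula $F=(C_1,\dots,C_M)$ has $M$ indexed slots. Independently for each slot $i$, we choose a uniform $K$-set $V_i\subseteq[N]$ and uniform signs. We call $V_i$ the \emph{support} of slot $i$, and put $G=(V_1,\dots,V_M)$. For $A\subseteq[M]$, let $V(A)=\bigcup_{i\in A}V_i$.

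Let $X=X(F)$ be the number of solutions. The choice of parameters gives
\[
 \E X=2^N(1-p)^M\to\lambda,\qquad Mp=N\ln2+O(1),\qquad Mp^2\to0 .
\]
In particular, $M\le N2^K$ and $\log M\le2K$ for large $N$. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\subsection{Solution Independence and Self-Reference}

Two assignments at distance $m$ agree on a random support with probability $r(m)=\binom{N-m}{K}/\binom NK$. We use one estimate from~\cite{fang2026}.

\begin{lemma}[pair estimate {\cite[Section 4.1]{fang2026}}]\label{lem:pair}
If $c_N=N\ln2+O(1)$, then
\[
 2^{-N}\sum_{m=1}^N\binom Nm e^{c_Nr(m)}=1+o(1).
\]
\end{lemma}

It is proved there for $K=\lceil(1+\varepsilon)\log N\rceil$. It extends to all widths in~\eqref{eq:parameters}, because $r(m)$ is nonincreasing in $K$ and the left side is at least $1-2^{-N}$.

Suppose that $x$ satisfies $F$. The \emph{flip} $F^{(i)}$ replaces $C_i$ by the clause on $V_i$ that $x$ falsifies. If $x$ is the only solution even after $C_i$ is deleted, we call slot $i$ \emph{redundant}. Then $F^{(i)}$ is unsatisfiable and is called a \emph{companion} of $F$. The promise family $\mathcal P$ of \SRKESH{} consists of these uniquely satisfiable formulas and their companions.

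\subsection{Circuits with Local Gates}

A \emph{clause bit} is any Boolean function of the clause in one slot. Every bit of a slot-by-slot encoding of $F$ is a clause bit.

\begin{definition}[circuits with local gates]\label{def:circuit}
A circuit of depth $d$ has $d$ layers of gates and one output gate. A gate is a binary decision tree with Boolean leaves. Its internal vertices query clause bits or gates of lower layers. Each gate in layer $i$ is either
\begin{enumerate}[label=(\roman*),nosep]
\item a decision list of any length, that is, a tree in which every internal vertex has a leaf child; or
\item a tree of height at most $T_i$, where $T_i\ge1$.
\end{enumerate}
The \emph{locality} is $T=T_1\cdots T_d$, and the \emph{size} is the number of gates. The circuit may depend arbitrarily on the supports $G$.
\end{definition}

AND and OR gates of unbounded fan-in, with negations on any wires, are decision lists. Ordinary $\AC$ circuits therefore have locality $1$. Gates of the second kind represent subroutines that inspect few values and have unlimited computing power. Exhaustive search has depth $2$, locality $1$ and size $2^N+1$.

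\subsection{The Switching Lemma}

A \emph{$q$-random restriction} leaves each variable free with probability $q$ and otherwise fixes it uniformly, independently across variables.

Consider an ordered list of conjunctions, called terms. Its \emph{canonical tree} takes the first term that is not yet falsified and queries all of its unset variables. It stops if the term is satisfied or no term remains, and otherwise it repeats. Thus it identifies the first true term, if there is one. We use H\aa stad's switching lemma~\cite{hastad1986} in the following form.

\begin{lemma}[switching lemma {\cite[Lemma 1]{thapen2022}}]\label{lem:switch}
Suppose that all terms have width at most $w$, and let $q<1/9$. Under a $q$-random restriction, the canonical tree has height at least $u$ with probability at most $(9qw)^u$.
\end{lemma}

\section{The Planting Cube}

Draw $F$ from the ensemble. Let $F'=(C_1',\dots,C_M')$ have the same supports and independent uniform signs. Let $x\in\{0,1\}^N$ be uniform and independent of both formulas. Write $\omega=(F,F',x)$ and
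\[
 Z=\{i:x\text{ falsifies }C_i\}.
\]
Given $G$ and $x$, the slots enter $Z$ independently with probability $p$. Hence $Z$ is independent of $(G,x)$.

For $B\subseteq[M]$, let $F^B$ use $C_i'$ in the slots of $B$ and $C_i$ elsewhere. The \emph{planting cube} is $\{F^B:B\subseteq Z\}$. It joins $F$ to $F^+:=F^Z$.

\subsection{Adding One Solution}

The \emph{planted law} on pairs of a formula and an assignment is
\[
 \Prb^*[(F,x)]=\frac{\Prb[F]\,\mathbf 1\{x\text{ satisfies }F\}}{\E X}.
\]
Equivalently, $x$ and the supports are uniform, and each clause is uniform among those on its support that $x$ satisfies.

\begin{lemma}[planting]\label{lem:plant}
There is a formula $F^*$ such that $F^*=F^+$ with high probability, and $(F^*,x)$ has the planted law and is independent of $Z$. Moreover, $X(F^+)=X(F)+1$ with high probability.
\end{lemma}

\begin{proof}
In each slot of $Z$, resample the signs until $x$ satisfies the clause, using $C_i'$ as the first attempt. Call the result $F^*$. Given $G$, $x$ and $Z$, its clauses are independent and uniform among those that $x$ satisfies. This proves the claim about its law. Also $\Prb[F^*\ne F^+]\le Mp^2=o(1)$.

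With high probability, $x$ therefore satisfies $F^+$ and does not satisfy $F$. Given $F$, the expected size of $Z$ is $Mp$. So the expected number of solutions of $F$ that falsify a replacement clause is at most $\E X\cdot Mp^2=o(1)$.

It remains to exclude new solutions $y\ne x$. Such a $y$ satisfies every $C_i$ with $i\notin Z$, but does not satisfy $F$. At distance $m$ from $x$, this has probability $(1-p+p\,r(m))^M-(1-p)^M$. The expected number of such $y$ is at most
\[
 \E X\cdot2^{-N}\sum_{m=1}^N\binom Nm\left(e^{Mp\,r(m)/(1-p)}-1\right),
\]
which is $o(1)$ by Lemma~\ref{lem:pair}.
\end{proof}

\subsection{Coverage by Falsified Clauses}

Fix $\sigma>0$ and $0<\eta<1/2$, and put
\begin{equation}\label{eq:scale}
 s=\left\lceil\frac{\sigma N}{K}\right\rceil,\qquad
 v_j=(1-\eta)N\left(1-e^{-jK/N}\right).
\end{equation}
Then $s\to\infty$, $s=o(N)$ and $sK=(\sigma+o(1))N$. Call a set of $s$ slots \emph{balanced} if all but at most $\eta N$ variables lie in at least $(1-\eta)sK/N$ of its supports.

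\begin{lemma}[coverage]\label{lem:cover}
With high probability, both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Every $A\subseteq Z$ of size $j\le s$ has $|V(A)|\ge v_j$.
\item If $\sigma\ge4/\eta^3$, every $A\subseteq Z$ of size $s$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ln2<1$, we have $|Z|\le N$ with high probability. Condition on such a set $Z$. The supports remain independent and uniform. Generate each support by drawing uniform variables until $K$ distinct ones have appeared, and keep only its first $K$ draws. Discarding the other draws can only reduce coverage. A set of $j$ slots now corresponds to $jK$ independent draws.

Put $u=jK/N$ and $u_0=\eta/(2e)$. Suppose first that $u\le u_0$. Each draw repeats an earlier one with conditional probability at most $u$. So at least $\eta jK$ repeats occur with probability at most $(eu/\eta)^{\eta jK}$. If there are fewer repeats, then $|V(A)|\ge(1-\eta)jK\ge v_j$. There are at most $(eK/u)^j$ choices of $A$, so the failure probability at size $j$ is at most
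\[
 \left[\frac{eK}{u}\left(\frac{eu}{\eta}\right)^{\eta K}\right]^j
 \le\left[\frac{e^2K}{\eta}\,2^{1-\eta K}\right]^j .
\]
These bounds sum to $o(1)$.

Suppose next that $u>u_0$. The expected number of distinct draws is at least $N(1-e^{-u})$, which exceeds $v_j$ by $\Omega(N)$. There are $O(N)$ draws, and changing one changes the count by at most one. The bounded-differences inequality gives failure probability $e^{-\Omega(N)}$. Since $Z$ has only $2^{o(N)}$ subsets of size at most $s$, part (a) follows.

For (b), fix $A$. The number of its slots that draw a given variable is binomial with mean $(1+o(1))\sigma$. By Chebyshev's inequality, it is below $(1-\eta)sK/N$ with probability at most $(1+o(1))/(\eta^2\sigma)\le\eta/2$. Changing one draw changes the number of such variables by at most two. So $A$ is unbalanced with probability $e^{-\Omega(N)}$, and the same union bound applies.
\end{proof}

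\subsection{Moving within the Cube}

Let $\omega^B$ be obtained from $\omega$ by exchanging $C_i$ and $C_i'$ for all $i\in B$. Its first formula is $F^B$. The next lemma lets us choose a small set $B$ after seeing $\omega$, at subexponential cost.

\begin{lemma}[small exchanges]\label{lem:swap}
For every event $\cA$,
\[
 \Prb\bigl[\omega^B\in\cA\text{ for some }B\subseteq Z\text{ with }|B|\le s\bigr]
 \le2^{o(N)}\,\Prb[\cA]+o(1).
\]
The error terms do not depend on $\cA$.
\end{lemma}

\begin{proof}
Let $Y\supseteq Z$ be the set of slots in which $x$ falsifies $C_i$ or $C_i'$. Its size is binomial with mean at most $2Mp$, so $|Y|\le2N$ with high probability. For a fixed $B$, the exchange preserves both the distribution of $\omega$ and the set $Y$. Hence $\Prb[\omega^B\in\cA\mid Y]=\Prb[\cA\mid Y]$. If $|Y|\le2N$, then $Y$ has $2^{o(N)}$ subsets of size at most $s$. Take a union bound over them and average over $Y$.
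\end{proof}

We will also use another description of the pair $(F,F')$. On each support, draw two independent clauses $C_i^0$ and $C_i^1$. Draw a uniform $z\in\{0,1\}^M$, and put $C_i=C_i^{z_i}$ and $C_i'=C_i^{1-z_i}$. Once all the $C_i^b$ are fixed, a function of $F$ is a function of $z$. Passing to $F^B$ flips the coordinates of $z$ in $B$.

\section{Bounded-Depth Circuits}

\subsection{Active Sets}

For a real function $\varphi$ of formulas and $A\subseteq[M]$, put
\[
 \partial_A\varphi(\omega)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\varphi(F^B).
\]
This depends on $(F,F')$ but not on $x$. For $A\subseteq Z$, it is the coefficient of $A$ in the multilinear polynomial that represents $\varphi$ on the planting cube. We write $\deg\varphi$ for the degree of that polynomial.

A \emph{test} of a gate $g$ is the indicator that the evaluation of $g$ reaches a specified vertex of its tree. A set $A$ is \emph{active} for $g$ if $\partial_A\varphi(\omega)\ne0$ for some test $\varphi$ of $g$. Let $a_j(g)$ be the number of active sets of size $j$.

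The next lemma is a variant of the Fourier concentration bounds for $\AC$~\cite{lmn1993,tal2017}. It treats all tests of a gate at once, which is why our bounds count gates rather than wires.

\begin{lemma}[few active sets]\label{lem:active}
Fix $0<\rho<1$. Consider a circuit of size at most $2^N$, depth $d$ and locality $T$, with $TN^{d-1}\le2^{\rho K}$. There is $t=2^{(\rho+o(1))K}$ such that
\[
 \E[a_j(g)\mid G]\le t^j
\]
for every gate $g$ and every $1\le j\le s$.
\end{lemma}

\begin{proof}
Fix $G$ and all the clauses $C_i^b$. Every clause bit is now a constant or a literal in $z$. Put
\[
 \ell=\lceil N+s\log M\rceil=O(N),\qquad
 w_1=T_1,\qquad w_i=T_i\ell\ \ (i\ge2),\qquad q_i=\frac1{18w_i}.
\]
We restrict the variables in rounds. In round $i$, each free coordinate stays free with probability $q_i$, and is otherwise fixed to its value in $z$. Since $z$ is uniform, this is a $q_i$-random restriction.

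Suppose that after round $i-1$, every gate below layer $i$ is computed by a decision tree on $z$ of height at most $\ell$. Let $g$ be a gate in layer $i$. We claim that the leaf reached by $g$ is determined by the first true term of an ordered list of terms of width at most $w_i$.

If $g$ has height at most $T_i$, substitute the trees of the queried functions and list all consistent paths. If $g$ is a decision list, go through its internal vertices in order. For each vertex, list the paths of the queried function that make $g$ exit there. When no term is true, $g$ reaches its last leaf. This proves the claim.

By Lemma~\ref{lem:switch}, after round $i$ the leaf reached by $g$ is computed by a tree whose height $U$ satisfies
\begin{equation}\label{eq:tail}
 \Prb[U\ge u]\le2^{-u}.
\end{equation}
It follows by induction that, except with probability $2^N2^{-\ell}$, every gate has height at most $\ell$ after its own round.

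Now fix $g$ in layer $i$, and let $\Lambda$ be the set of free coordinates after round $i$. It is independent of $z$ and contains each slot independently with probability $q=q_1\cdots q_i$. Suppose that the earlier rounds succeeded and that $A\subseteq\Lambda$ is active, with $|A|=j$.

For some $B\subseteq A$, the run of the tree on $z\oplus\mathbf 1_B$ must read all of $A$. Otherwise, on the subcube through $z$ spanned by $A$, the indicator of each path is independent of some coordinate of $A$. Every test of $g$ is a sum of such indicators, so $\partial_A$ would vanish on all tests.

The pair $(A,B)$ is determined by the $j$ steps at which this run reads a slot of $A$, together with the $j$ answers. All other answers agree with $z$. Hence $\Lambda$ contains at most $2^j\binom Uj$ active sets of size $j$. By~\eqref{eq:tail},
\[
 \E\binom Uj=\sum_{u\ge j}\binom{u-1}{j-1}\Prb[U\ge u]
 \le\sum_{u\ge j}\binom{u-1}{j-1}2^{-u}=1.
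\]
When an earlier round fails, we use the trivial bound $M^j$. Therefore
\[
 q^j\,\E\,a_j(g)\le2^j+2^{N-\ell}M^j\le2^j+1\le3^j .
\]
Finally, $3/q\le3\cdot18^dT\ell^{d-1}\le2^{\rho K+O(d)}$. The hypothesis gives $d\le1+K/\log N=o(K)$, which completes the proof.
\end{proof}

\subsection{Invariance Theorem}

For $0<\rho<1$, define
\[
 \beta(\rho)=1-\rho-\rho\ln(1/\rho).
\]
This is positive, and it tends to one as $\rho\to0$.

\begin{theorem}[invariance under planting]\label{thm:invariance}
Assume~\eqref{eq:parameters}, and fix $0<\rho<1$ and $0<\gamma<\beta(\rho)$. Let $\cC$ be a circuit of depth $d$, locality $T$ and size $S$, where
\begin{equation}\label{eq:budget}
 TN^{d-1}\le2^{\rho K},\qquad S\le2^{(\beta(\rho)-\gamma)N}.
\end{equation}
Then, with high probability, $\cC(F^B)=\cC(F)$ for all $B\subseteq Z$. The error probability tends to zero uniformly over these circuits.
\end{theorem}

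\begin{proof}
Take $\sigma=\ln(1/\rho)$ and $\eta=\gamma/2$ in~\eqref{eq:scale}. Let $\cA_j(g)$ be the event that some $A\subseteq Z$ with $|A|=j$ and $|V(A)|\ge v_j$ is active for $g$.

The active sets are determined by $(F,F')$. Given these formulas, the condition $A\subseteq Z$ prescribes $x$ on all of $V(A)$, and so has probability at most $2^{-|V(A)|}$. Lemma~\ref{lem:active} gives
\begin{equation}\label{eq:onegate}
 \Prb[\cA_j(g)\mid G]\le t^j2^{-v_j}\qquad(1\le j\le s).
\end{equation}
From now on, assume the conclusion of Lemma~\ref{lem:cover}(a).

\emph{Step 1: every test has degree below $s$.}
Suppose not. Choose a gate $g$ in the lowest layer that has a test of degree at least $s$. Among such tests of $g$, choose $\varphi$ closest to the root.

The root test is constant. So $\varphi$ is the product of its parent test with a queried function or its negation. The parent test has degree below $s$. The queried function is either a clause bit, of degree at most one, or a lower gate. A lower gate is a sum of its tests, so it also has degree below $s$. Hence
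\[
 s\le\deg\varphi<2s .
\]

Choose $A\subseteq Z$ with $|A|=\deg\varphi$ and $\partial_A\varphi(\omega)\ne0$, and choose any $A'\subseteq A$ of size $s$. We have
\[
 \partial_A\varphi(\omega)
 =\sum_{B\subseteq A\setminus A'}(-1)^{|A\setminus A'|-|B|}\,\partial_{A'}\varphi(\omega^B).
\]
Thus $A'$ is active for $g$ at $\omega^B$, for some $B\subseteq Z$ that is disjoint from $A'$ and has size below $s$. The exchange leaves the clauses in $A'$ unchanged. They are still falsified by $x$, and they cover at least $v_s$ variables. So $\omega^B\in\cA_s(g)$.

Apply Lemma~\ref{lem:swap} to the union of the events $\cA_s(g)$ over all gates. By~\eqref{eq:onegate}, the probability that Step 1 fails is at most
\[
 2^{o(N)}\,S\,t^s2^{-v_s}+o(1).
\]
Here $t^s=2^{(\rho\sigma+o(1))N}$ and $v_s=((1-\eta)(1-\rho)+o(1))N$. The first term is therefore at most $2^{(-\gamma+\eta+o(1))N}=o(1)$.

\emph{Step 2: the output has degree zero.}
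By Step 1, the output has degree below $s$. If it is not constant on the cube, then $\cA_j(g)$ holds for the output gate $g$ and some $1\le j<s$. For these $j$ we have $jK/N\le\sigma$, so concavity gives
\[
 v_j\ge(1-\eta)\frac{1-\rho}{\sigma}\,jK .
\]
Moreover,
\[
 (1-\eta)\frac{1-\rho}{\sigma}-\rho\ge\frac{\beta(\rho)-\eta}{\sigma}>0 .
\]
Summing~\eqref{eq:onegate} for this single gate gives $\sum_{j\ge1}2^{-\Omega(jK)}=o(1)$.
\end{proof}

The depth bound was used only in Lemma~\ref{lem:active}. The theorem therefore also holds for circuits of any depth whose gates satisfy the conclusion of that lemma.

\subsection{Decision, Self-Referential Flips and Search}

\begin{theorem}[average-case hardness]\label{thm:hardness}
Let $\cC$ satisfy the hypotheses of Theorem~\ref{thm:invariance}.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $j\ge0$,
\[
 \Prb[\cC(F)=1,\ X=j]=\Prb[\cC(F)=1]\cdot\frac{e^{-\lambda}\lambda^j}{j!}+o(1).
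\]
In particular, $\cC$ decides satisfiability correctly with probability at most $\max\{e^{-\lambda},1-e^{-\lambda}\}+o(1)$.
\item Draw $F$ conditional on $X=1$, and let $i$ be a uniform slot. With high probability, $F^{(i)}$ is an unsatisfiable companion of $F$ and $\cC(F^{(i)})=\cC(F)$.
\item Draw $F$ conditional on $X=1$, and fix $v\in[N]$. Then $\cC(F)$ equals bit $v$ of the unique solution with probability $1/2+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $b_j=\Prb[\cC(F)=1,\ X=j]$. Theorem~\ref{thm:invariance} and Lemma~\ref{lem:plant} give
\[
 b_j=\Prb[\cC(F^+)=1,\ X(F^+)=j+1]+o(1)=\frac{j+1}{\lambda}\,b_{j+1}+o(1).
\]
The second equality holds because the planted law weights each formula by its number of solutions. Hence $b_j=b_0\lambda^j/j!+o(1)$ for each fixed $j$. Since $\Prb[X>J]\le\E X/J$, we may sum over $j\le J$ and then let $J$ grow. This gives $b_0=e^{-\lambda}\Prb[\cC(F)=1]+o(1)$, and (a) follows.

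A constant circuit in (a) recovers the Poisson limit of~\cite{fang2026}. In particular, $\Prb^*[X=1]\to e^{-\lambda}>0$. Conditional on $X=1$, the planted law is the law of the ensemble together with its unique solution. So an event of planted probability $o(1)$ also has probability $o(1)$ in the ensemble conditioned on $X=1$.

(b) Choose $i$ uniformly from $Z$, or from $[M]$ in the unlikely case that $Z$ is empty. By Lemma~\ref{lem:plant} and symmetry, $i$ is uniform on $[M]$ and independent of $(F^*,x)$.

With high probability, $F^*=F^Z$ and its flip at $i$ is $F^{Z\setminus\{i\}}$. Indeed, $C_i$ is the only clause on $V_i$ that $x$ falsifies. Both formulas lie in the planting cube, so $\cC$ agrees on them with high probability. Conditioning on $X=1$ preserves this conclusion.

Redundancy follows as in~\cite{fang2026}. Each nonredundant slot is the only falsified slot of some assignment. The expected number of assignments that falsify exactly one clause is $2^NMp(1-p)^{M-1}=O(N)=o(M)$. Hence a uniform slot is redundant with high probability, also conditional on $X=1$.

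(c) Since $x$ is independent of $F$,
\[
 \Prb[\cC(F)=x_v,\ X(F)=0]=\tfrac12\Prb[X(F)=0].
\]
Theorem~\ref{thm:invariance} and Lemma~\ref{lem:plant} turn this into
\[
 \Prb^*[\cC(F)=x_v,\ X=1]=\tfrac12\Prb^*[X=1]+o(1).
\]
Divide by $\Prb^*[X=1]$.
\end{proof}

All error terms are uniform over circuits, so the theorem also holds for randomized circuits.

\begin{corollary}[near-exhaustive size]\label{cor:rate}
Consider circuits that either decide $\mathcal P$, or decide the ensemble with a fixed advantage over the better constant answer.
\begin{enumerate}[label=(\alph*)]
\item Fix $d\ge2$ and $c>d-1$, and let $K=\lceil c\log N\rceil$. Such $\AC$ circuits of depth $d$ have size at least
\[
 2^{\left(1-\frac{d-1}{c}\ln\frac{ec}{d-1}-o(1)\right)N}.
\]
\item Let $K=\omega(\log N)$ and $K=o(N)$. Such circuits of depth $o(K/\log N)$ and locality $2^{o(K)}$ have size at least $2^{(1-o(1))N}$.
\end{enumerate}
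\end{corollary}

\begin{proof}
Apply parts (a) and (b) of Theorem~\ref{thm:hardness}, with $\gamma$ arbitrarily small. For the first claim, take $T=1$ and $\rho=(d-1)/c$. For the second, the first condition in~\eqref{eq:budget} holds for every fixed $\rho>0$ once $N$ is large.
\end{proof}

The corollary remains true if $\mathcal P$ is restricted to any set of supports that has probability $1-o(1)$. This includes the typical family of Wu and Xu~\cite{wu2026}.

\section{Local Retrieval}

Corollary~\ref{cor:rate}(a) has exponent below one for each fixed $c$. We now turn to a model in which the exponent can be determined exactly, throughout the range~\eqref{eq:parameters}.

\begin{definition}[retrieval trials]\label{def:trial}
A \emph{retrieval query} specifies an arbitrary set $\Phi$ of pairs consisting of a slot and a clause. Its answer is the least $i$ with $(i,C_i)\in\Phi$, together with $C_i$, or the statement that there is no such $i$. A \emph{trial} makes adaptive retrieval queries and then outputs an assignment. Trials have unlimited computing power, know the supports, and may share random bits. They do not see each other's answers.
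\end{definition}

A run of the PPZ algorithm~\cite{ppz1999} is a trial with $N$ queries, each asking for a clause that forces the current variable. A run of Sch\"oning's algorithm~\cite{schoning1999} is a trial with $O(N)$ queries for falsified clauses. A trial may also fix some variables, retrieve the residual formula, and solve it at no cost.

\subsection{Assignments That Falsify Many Clauses of a List}

The following lemma adapts the entropy proof of Shearer's inequality~\cite{cgfs1986}. Here the covering sets may depend on the assignment.

\begin{lemma}[list bound]\label{lem:list}
Let $L$ be a list of at most $D$ clauses of width $K$, where $D\ge s$. The number of assignments that falsify all clauses in some balanced set of $s$ members of $L$ is at most
\[
 2^{(\eta+H_2(\eta))N}\left(\frac Ds\right)^{N/((1-\eta)K)} .
\]
\end{lemma}

\begin{proof}
For each such assignment $y$, fix a balanced set $A(y)$. Call a variable \emph{exceptional} if it lies in fewer than $(1-\eta)sK/N$ supports of $A(y)$. Classify the assignments by their set of exceptional variables and their values on it. There are at most $2^{(\eta+H_2(\eta))N}$ classes.

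Let $y$ be uniform in one class $Q$. Given $y$, let $a$ be uniform in $A(y)$. Then
\[
 I(a;y)=H(a)-H(a\mid y)\le\log(D/s).
\]

For the other direction, put $\kappa=(1-\eta)K/N$, and let $\pi_v(y)$ be the conditional probability of the value $y_v$ given $y_1,\dots,y_{v-1}$. The quantity $I(a;y_v\mid y_1,\dots,y_{v-1})$ is an average of nonnegative relative entropies. If $v$ lies in the support of $a$, then $a$ determines $y_v$, and the relative entropy equals $\log(1/\pi_v(y))$.

For a nonexceptional $v$, this happens with probability at least $\kappa$, whatever the value of $y$. For an exceptional $v$, we have $\pi_v(y)=1$. In both cases,
\[
 I(a;y_v\mid y_1,\dots,y_{v-1})\ge\kappa\,\E\log\frac1{\pi_v(y)}.
\]
Summing over $v$ gives $I(a;y)\ge\kappa\log|Q|$. Hence $|Q|\le(D/s)^{1/\kappa}$.
\end{proof}

\subsection{The Exact Rate}

\begin{theorem}[exact rate for local retrieval]\label{thm:retrieval}
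Assume~\eqref{eq:parameters}, and fix $0\le\tau<1$ and $\gamma>0$. Allow each trial $R=\lfloor N2^{\tau K}\rfloor$ queries.
\begin{enumerate}[label=(\alph*)]
\item For every collection of at most $2^{(1-\tau-\gamma)N}$ trials, the probability that some trial outputs a solution of $F$ is $o(1)$.
\item There is a collection of at most $2^{(1-\tau+\gamma)N}$ deterministic trials whose outputs include all solutions of $F$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the random bits of the trials, and let $S$ be the number of trials. The expected number of distinct solutions among the outputs equals $\E X$ times the planted probability that $x$ is an output. By Lemma~\ref{lem:plant}, it suffices to show that with high probability no trial outputs $x$ on $F^+$.

Choose $0<\eta<1/2$ so small that
\[
 \frac{\tau}{1-\eta}+\eta+H_2(\eta)\le\tau+\frac\gamma2,
\]
and take $\sigma=4/\eta^3$ in~\eqref{eq:scale}.

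Once the clauses $C_i^b$ are fixed, a trial becomes a decision tree on $z$. To answer a query $\Phi$, scan the slots in order. Read $z_i$ if at least one of $(i,C_i^0)$ and $(i,C_i^1)$ lies in $\Phi$ and $z_i$ has not been read before. Each new reading ends the current query with conditional probability at least $1/2$.

Let $L$ be the set of slots that the trial reads on $F$, and put $D=4R+16N$. The set $L$ is determined by $(F,F')$. If $|L|>D$, then at most $R\le D/4$ of the first $D$ readings ended a query. Hoeffding's inequality gives $\Prb[|L|>D]\le e^{-D/8}\le e^{-2N}$.

Let $\cA$ be the event that at least one trial has one of these properties:
\begin{enumerate}[label=(\roman*),nosep]
\item it outputs $x$ on $F$;
\item $|L|>D$;
\item $|L|\le D$, and $L$ contains a balanced set of $s$ slots $i$ in which $x$ falsifies $C_i'$.
\end{enumerate}
Recall that $x$ is independent of $(F,F')$. For one trial, property (i) has probability $2^{-N}$. Since $\log(D/s)\le\tau K+O(\log K)$, Lemma~\ref{lem:list} bounds the probability of (iii) by $2^{-(1-\tau-\gamma/2-o(1))N}$. Hence
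\[
 \Prb[\cA]\le S\cdot2^{-(1-\tau-\gamma/2-o(1))N}\le2^{-(\gamma/2-o(1))N}.
\]

Now suppose that a trial outputs $x$ on $F^+$, and assume the conclusion of Lemma~\ref{lem:cover}(b). Let $B$ consist of the first $s$ slots of $Z$ that this run reads, or all of them if it reads fewer.

If $|B|<s$, the run on $F^B$ is identical to the run on $F^+$. Then (i) holds at $\omega^B$.

If $|B|=s$, the two runs agree until all of $B$ has been read. The set $B$ is balanced. At $\omega^B$, the second formula has clauses falsified by $x$ in all slots of $B$. Then (ii) or (iii) holds at $\omega^B$.

In either case $\omega^B\in\cA$. By Lemma~\ref{lem:swap}, this has probability at most $2^{o(N)}\Prb[\cA]+o(1)=o(1)$.

(b) For $\tau=0$, use one trial for each assignment. Otherwise, fix $0<\xi<\min\{\tau/2,\gamma/3\}$ and a set $W$ of $\lfloor(\tau-2\xi)N\rfloor$ variables. Call a clause \emph{short} if it has at most $(\tau-\xi)K$ variables in $W$. A random clause is short with probability $1-o(1)$.

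The expected number of assignments that satisfy all short clauses is therefore
\[
 2^N\bigl(1-(1-o(1))p\bigr)^M=2^{o(N)}.
\]
With high probability, there are at most $2^{\xi N}$ such assignments.

Fix an assignment $y$ to the variables outside $W$. The number of short clauses that $y$ does not satisfy is binomial, with mean at most $Mp\,2^{(\tau-\xi)K}=o(R)$. By the Chernoff bound, it reaches $R$ with probability at most $2^{-R}\le2^{-2N}$. So, with high probability, it is below $R$ for every $y$.

Use one trial for each pair $(y,k)$ with $1\le k\le2^{\xi N}$. The trial retrieves these clauses in slot order. It then outputs the $k$th extension of $y$ that satisfies them, or an arbitrary assignment if there is none. On the two events above, every solution is an output. The number of trials is at most $2^{(1-\tau+3\xi)N+1}$.
\end{proof}

At $\tau=0$, the theorem gives exponent one for trials with $N^{1+o(1)}$ queries. To see this, apply part (a) with $\tau$ arbitrarily small. This holds at width $\lceil(1+\varepsilon)\log N\rceil$ for every $\varepsilon>0$.

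\section{Discussion}

\subsection{Local Information and Exponential Savings}

The irreducibility theorem of~\cite{fang2026} concerns one small view of the formula, and its companion is chosen to defeat that view. Theorem~\ref{thm:hardness}(b) permits exponentially many views, which together may read every clause, and combines them in bounded depth. Its companion is chosen at random, without reference to the circuit. Table~\ref{tab:rates} lists the exponents that we obtain.

\begin{table}[ht]
\centering
\caption{Bounds on the optimal exponent for the threshold ensemble, with $K=o(N)$}
\label{tab:rates}
\small
\begin{tabularx}{\linewidth}{@{}Xlll@{}}
\toprule
\textbf{Model} & \textbf{Width} & \textbf{Lower} & \textbf{Upper}\\
\midrule
$\AC$ of depth $2\le d<c+1$ & $\lceil c\log N\rceil$ & $\beta((d-1)/c)$ & $1$\\
$\AC$ of depth at least $2$ and $o(K/\log N)$ & $\omega(\log N)$ & $1$ & $1$\\
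Fixed depth $d\ge5$, locality $2^{\rho K}$ & $\omega(\log N)$ & $\beta(\rho)$ & $1-\rho$\\
Trials with $N2^{\tau K}$ queries & $\ge(1+\varepsilon)\log N$ & $1-\tau$ & $1-\tau$\\
\bottomrule
\end{tabularx}
\end{table}

The upper bound in the third row comes from the trials of Theorem~\ref{thm:retrieval}(b), with $\tau$ slightly below $\rho$. For each $y$ and each slot, decision lists in layer one compute the bits of the index of the next short clause that $y$ does not satisfy. Trees of height $O(RK)$ in layer two simulate the trials and compute their output bits. Trees of height $2K$ in layer three check each output against each clause. A layer of ANDs and a final OR complete the circuit.

This circuit has locality $O(RK^2)=2^{(\tau+o(1))K}$ and $2^{o(N)}$ gates per trial. Thus the saving $\rho\ln(e/\rho)$ that Theorem~\ref{thm:invariance} leaves open is optimal for this model up to its logarithmic factor.

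\subsection{Scope of the Lower Bounds}

We have not proved \SRKESH. For fixed $\varepsilon$, our circuit bound requires $d<2+\varepsilon$ and has exponent strictly below one.

Some relation between width and depth is unavoidable without a major advance in circuit complexity. At fixed $\varepsilon$, the input has polynomial length. A Boolean formula of size $n$ can be simulated by a depth-$d$ circuit of size $2^{n^{O(1/d)}}$. So if SAT had polynomial-size formulas, it would have circuits of size $2^{o(N)}$ at some constant depth. A bound of $2^{\Omega(N)}$ for one fixed $\varepsilon$ and all constant depths would therefore show that $\mathsf{NP}$ is not contained in nonuniform $\mathsf{NC}^1$.

Our circuits have no parity or threshold gates of unrestricted fan-in, and our trials do not communicate. The results therefore do not exclude an algebraic algorithm that combines information from the whole formula.

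\section{Conclusion}

Solution independence makes it possible to add exactly one solution to a random formula by resampling the clauses that one assignment falsifies. A bounded-depth circuit that detects this change must contain a gate that depends jointly on enough of those clauses to fix most of the assignment. When the width is large compared with $d\log N$, each gate does this for few assignments, so nearly $2^N$ gates are needed. For retrieval trials, the same coupling and an entropy bound give the exact exponent.

Two questions remain within reach of these methods. The first is whether $\beta(\rho)$ can be replaced by $1-\rho$. The second is whether Theorem~\ref{thm:retrieval} survives a bounded number of rounds of communication between trials.

\end{document}
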